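# The Optimal Tail Index of Heavy-Tailed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for gradient descent with $\alpha$-stable noise, the usual model of heavy-tailed stochastic gradient descent (SGD), suggest that generalization is best at an intermediate tail index. These bounds fix the noise amplitude and ignore the training error, so they leave open whether heavy tails achieve anything that rescaled Gaussian noise cannot. We compare tail indices at equal uniform stability $\varepsilon$ and determine the accuracy that each can reach with $n$ samples in dimension $d$. (i) For every full-rank least-squares design, we find the attainable training error up to logarithmic factors. Each $\alpha_\star\in[1,2)$ is the best index for some design, on which it is optimal among all stable algorithms while Gaussian noise loses a factor of order $d$. (ii) On smooth convex losses, the worst-case gradient norm due to the noise has order $\tau^{|1-1/\alpha|}\sqrt d/(n\varepsilon)$, where $\tau$ is the smaller of the condition number and the number of steps. Up to logarithms, Cauchy noise is thus optimal among all stable algorithms, for all curvatures and horizons at once. It also gives differential privacy without projection or regularization. (iii) Every i.i.d. noise with this optimality property has tail index exactly one.

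## 1 Introduction

A learning algorithm receives a dataset $S=(z_1,\dots,z_n)$ and seeks a parameter $\theta\in\mathbb R^d$ with small population risk $F$, although it can only evaluate the empirical risk $\hat F$:

$$F(\theta):=\mathbb E_z[f(\theta,z)],\qquad \hat F(\theta):=\frac1n\sum_{i=1}^n f(\theta,z_i).$$

It must therefore both minimize $\hat F$ and keep the generalization error $F-\hat F$ small.

The iterates of SGD can be heavy-tailed [12, 14], and experiments relate the tail index to generalization in a way that is not monotone [4]. A standard model for studying this relation is

$$\theta_j=\theta_{j-1}-\eta\nabla\hat F(\theta_{j-1})+\eta\sigma\xi_j,\qquad j=1,\dots,k.\tag{1}$$

Here $\eta$ is the step-size, $\sigma$ is the noise amplitude, and the $\xi_j$ are i.i.d. rotationally symmetric $\alpha$-stable vectors. The noise is Gaussian for $\alpha=2$ and Cauchy for $\alpha=1$.

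Raj, Barsbey, Gürbüzbalaban, Zhu and Şimşekli [16] analyzed the algorithmic stability of this model on least squares. Their bound improves as the tails become heavier, down to a threshold, and they proposed it as a guide for choosing $\alpha$. Later work treats non-convex losses [17], high-probability bounds [9], momentum [8] and differential privacy [19].

These results do not determine which $\alpha$ is best. Comparing two indices at the same amplitude depends on the choice of units; for instance, the threshold in [16] moves when the features are rescaled. Moreover, a gain in stability is useful only if the training error does not pay for it. We therefore ask how accurately (1) can minimize $\hat F$ when $\sigma$ is tuned to a prescribed stability. Our contributions are as follows.

- We answer this question for every full-rank least-squares design, with upper and lower bounds that agree up to logarithms of the condition number. The answer is invariant under rescaling and log-convex in $1/\alpha$ (Theorem 2).
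- We show that the best index can be any $\alpha_\star\in[1,2)$, with a polynomial loss on either side of it (Theorem 3).
- We prove that Cauchy noise gives the optimal trade-off, up to logarithms, over smooth convex losses (Theorem 4). Every other index loses a factor $\tau^{|1-1/\alpha|}$, and this order is exact (Theorem 6).
- We prove that tail index one is necessary among all i.i.d. noises, without assuming symmetry or a stable law (Theorem 7).

To our knowledge, this is the first proof that heavy-tailed noise beats optimally scaled Gaussian noise in the trade-off between stability and accuracy.

Several ingredients come from earlier work. Our coupling is a form of privacy amplification by iteration [11, 1], and coupling conditionally on the variances of a stable noise is used in [20]. Geometrically shrinking phases appear in [10]. Lemma 10 is a discrete version of an estimate for gradient flows due to Brezis [5]. The rate $\sqrt d/(n\varepsilon)$ itself is known in private optimization, where it is obtained by recursive regularization [2]. Related guarantees come from localization [3] and from perturbing the objective [6, 21]. For gradient descent with constant Gaussian noise, privacy bounds that do not grow polynomially in $k$ use strong convexity [7] or a bounded domain [1]. What is new here is that the unmodified recursion (1) is optimal, and that this property singles out one tail index. All proofs are in the Appendix.

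## 2 Notation and Background

**Notation.** The constants $c,C>0$ are absolute, and $c_\alpha,C_\alpha>0$ depend only on $\alpha$. The symbol $\asymp$ denotes equality up to factors of the latter kind. We write $d_{\rm TV}$, $\mathrm{KL}$ and $\mathrm R_q$ for the total variation distance, the Kullback–Leibler divergence and the Rényi divergence of order $q>1$. Pinsker's inequality states that $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$. The quantities $d_{\rm TV}$, $\mathrm{KL}$ and $e^{(q-1)\mathrm R_q}$ are jointly convex, so bounds that hold conditionally on shared randomness can be averaged. The initial point $\theta_0$ is fixed, $\theta_\star$ is a minimizer of $\hat F$, and $\hat F_\star:=\hat F(\theta_\star)$.

**$\alpha$-stable distributions.** For $\alpha\in(0,2]$, the noise satisfies $\mathbb E e^{\mathsf i u^\top\xi}=e^{-\|u\|^\alpha}$. It can be written as

$$\xi_j=\sqrt{v_j}\,Z_j,\qquad Z_j\sim\mathcal N(0,I),\qquad \mathbb Ee^{-tv_j}=e^{-(2t)^{\alpha/2}},$$

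with all variables independent [18]. For weights $w_j\ge0$, the Laplace transform gives

$$\sum_jw_jv_j\overset{d}{=}\Big(\sum_jw_j^{\alpha/2}\Big)^{2/\alpha}v,\qquad \mathbb E[1/v]<\infty,\qquad \mathbb P(v>t)\le C_\alpha t^{-\alpha/2}.\tag{2}$$

In particular, each coordinate of $\xi$ has a bounded, continuous and positive density. When $\alpha=1$, we have $v\overset d=1/G^2$ with $G\sim\mathcal N(0,1)$. The Euler scheme of [16] is (1) with the noise written as $\tilde\sigma\eta^{1/\alpha}\xi_j$, where $\tilde\sigma:=\sigma\eta^{1-1/\alpha}$.

**Algorithmic stability and generalization.** We write $S\cong S'$ if the datasets differ in one example. Our algorithm outputs only the last iterate $\theta_k$.

**Definition 1.** The stability of a randomized algorithm $\mathcal A$ is

$$\varepsilon_{\rm stab}:=\sup_{S\cong S'}d_{\rm TV}\big(\mathcal A(S),\mathcal A(S')\big).$$

For regression with a fixed design, $\varepsilon_{\rm lab}$ is the same supremum over label vectors in $[0,1]^n$ that differ in one entry.

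This is uniform stability in the sense of [13], required for all $[0,1]$-valued losses simultaneously. By [13, Theorem 2.2], $\varepsilon_{\rm stab}$ bounds the expected generalization error of every such loss. An algorithm is $(\varepsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all $S\cong S'$ and all events $E$. This implies $\varepsilon_{\rm stab}\le e^\varepsilon-1+\delta$, so our lower bounds also apply to private algorithms.

## 3 Stability and Accuracy of Heavy-Tailed SGD

### 3.1 Warm-up: the need for two curvatures

Consider a one-dimensional quadratic with curvature $\lambda$. As computed in [16], the stationary law is stable with scale of order $\tilde\sigma\lambda^{-1/\alpha}$. If one example changes the gradient by $\Delta$, it translates this law by $\Delta/\lambda$. So, as long as the first quantity below is small,

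$$\text{stability}\asymp\frac{\Delta}{\tilde\sigma}\lambda^{1/\alpha-1},\qquad \text{typical gradient}\asymp\tilde\sigma\lambda^{1-1/\alpha}.$$

The product has order $\Delta$ for every $\alpha$. In one dimension, tuning the amplitude makes all tail indices equivalent up to constants.

Now take two directions whose curvatures have ratio $\kappa$. A single amplitude must serve both. One direction determines the stability, the other determines the gradient, and the product becomes $\Delta\kappa^{|1-1/\alpha|}$. The tail index thus controls how the noise is divided between flat and steep directions, which no rescaling can change.

### 3.2 Least squares regression

Let $f(\theta,(x,y))=(\theta^\top x-y)^2/2$, and suppose that $H:=\frac1n\sum_ix_ix_i^\top$ is positive definite. Let $\kappa:=\lambda_{\max}/\lambda_{\min}$ be its condition number. Let $J\le2+\log_2\kappa$ be the number of intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, that contain an eigenvalue. Define

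$$\Psi(\alpha):=\max_{i\le n}\big\|H^{1/\alpha-1}x_i\big\|^2\cdot\operatorname{tr}\big(H^{1-2/\alpha}\big).$$

**Theorem 2.** *Let $\alpha\in(0,2]$, $\eta\le1/\lambda_{\max}$, $k\ge1/(\eta\lambda_{\min})$ and $\varepsilon\in(0,1/4]$.*

*(i) There is a $\sigma$ with $\varepsilon_{\rm lab}\le\varepsilon$ such that, for any labels, with probability at least $9/10$,*

$$\hat F(\theta_k)-\hat F_\star\le2e^{-2\eta\lambda_{\min}k}\big(\hat F(\theta_0)-\hat F_\star\big)+C_\alpha J^{2/\alpha}\frac{\Psi(\alpha)}{(n\varepsilon)^2}.$$

*(ii) For every $\sigma$ with $\varepsilon_{\rm lab}\le\varepsilon$ and any labels, with probability at least $9/10$,*

$$\hat F(\theta_k)-\hat F_\star\ge\frac{c_\alpha}{J}\frac{\Psi(\alpha)}{(n\varepsilon)^2}.$$

*(iii) The function $\Psi$ is unchanged when all $x_i$ are multiplied by the same nonzero number, and $\log\Psi$ is convex in $1/\alpha$.*

By (iii), $\Psi$ first decreases and then increases as the tails become heavier, with either phase possibly absent. This is a version of the threshold in [16] that does not depend on units and that accounts for the training error.

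Heavy tails do not always help. If every row has entries $\pm\sqrt{\lambda_j}$ in the eigenbasis, then $\Psi(\alpha)=\operatorname{tr}(H^{2/\alpha-1})\operatorname{tr}(H^{1-2/\alpha})$, which is smallest at $\alpha=2$. The situation changes when some features are rare.

Fix $\alpha_\star\in[1,2)$ and put $s:=1-1/\alpha_\star$. A *grouped design with parameter $\alpha_\star$* has $d$ groups of sizes $n_1,\dots,n_d$, and every row in group $j$ equals $(n_j/n)^{s/(1-2s)}e_j$. For $\alpha_\star=1$, this is regression on a categorical feature.

**Theorem 3.** *Let $\varepsilon\in(0,1/4]$, and consider a grouped design with all $n_j\ge1/\varepsilon$.*

*(i) For every algorithm with $\varepsilon_{\rm lab}\le\varepsilon$, there are labels for which its output $\theta$ satisfies $\hat F(\theta)-\hat F_\star\ge c\Psi(\alpha_\star)/(n\varepsilon)^2$ with probability at least $1/4$. If $\alpha_\star=1$, there are also labels for which $\|\nabla\hat F(\theta)\|\ge c\sqrt d/(n\varepsilon)$ with probability at least $1/4$.*

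*(ii) If $n_2=\dots=n_d=(d-1)n_1$, then $J\le2$, $\kappa=(d-1)^{\alpha_\star/(2-\alpha_\star)}$, and*

$$\frac{\Psi(\alpha)}{\Psi(\alpha_\star)}=\frac{1+\kappa^{2|1/\alpha-1/\alpha_\star|}}{2}.$$

*In particular, $\Psi(2)=\frac d2\Psi(\alpha_\star)$.*

On the design in (ii), for large $k$, the recursion with index $\alpha_\star$ is within a constant factor of the best stable algorithm. Every other index is polynomially worse, whatever the amplitude and the step-size $\eta\le1/\lambda_{\max}$.

### 3.3 Convex losses

**Assumption A.** For every dataset, $\hat F$ is $\mu$-strongly convex with $\mu\ge0$, has an $L$-Lipschitz gradient, and has a minimizer. For neighboring datasets, $\sup_\theta\|\nabla\hat F(\theta)-\nabla\hat F'(\theta)\|\le\Delta$. The step-size satisfies $\eta\le1/L$.

Plain convexity, $\mu=0$, is allowed. We have $\Delta=O(1/n)$ for Lipschitz losses, such as Huber regression with bounded features. Least squares with changes of one label is also covered, with $\Delta=\max_i\|x_i\|/n$ and with $\varepsilon_{\rm lab}$ in place of $\varepsilon_{\rm stab}$. Put

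$$\tau:=\min\Big\{k,\frac1{\eta\mu}\Big\},\qquad M:=\lfloor\log_2(\tau+1)\rfloor,$$

$$\mathrm{opt}_k:=\frac{22\,e^{-\eta\mu k}\|\theta_0-\theta_\star\|}{\eta\tau}\le\frac{22\,\|\theta_0-\theta_\star\|}{\eta k}.$$

**Theorem 4.** *Let Assumption A hold and let $\alpha=1$.*

*(i) We have $\varepsilon_{\rm stab}\le2\sqrt M\,\Delta/\sigma$.*

*(ii) Let $0<\varepsilon\le1\le\ell:=\log(1/\delta)$. If $\sigma\ge14\Delta\sqrt{\ell(M+\ell)}/\varepsilon$, then $\theta_k$ is $(\varepsilon,\delta)$-differentially private.*

*(iii) For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\|\nabla\hat F(\theta_k)\|\le\mathrm{opt}_k+C\sigma\sqrt d\,\frac M\beta\log\frac{eM}\beta.$$

Take $\sigma=\Delta/\varepsilon$, which involves neither the curvature nor the horizon. Up to logarithms of $\tau$, the output is then $\varepsilon$-stable and has gradient norm $O(\mathrm{opt}_k+\sqrt d\,\Delta/\varepsilon)$. By Theorem 3(i), no stable algorithm improves the second term in the worst case.

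The same run adapts to the shape of the loss. Suppose that $\hat F-\hat F_\star\ge\nu\operatorname{dist}(\cdot,\arg\min\hat F)^r$ with $r>1$. Convexity then gives $\hat F-\hat F_\star\le\nu^{-1/(r-1)}\|\nabla\hat F\|^{r/(r-1)}$, and the algorithm needs to know neither $\nu$ nor $r$. We also obtain a population guarantee that depends only logarithmically on the length of training.

**Corollary 5.** *Let Assumption A hold, let the data be i.i.d., and suppose that $\|\nabla f(\theta,z)-\nabla f(\theta,z')\|\le1$ for all $\theta,z,z'$. If $\alpha=1$ and $\sigma=d^{-1/4}n^{-1/2}$, then with probability at least $1-\beta$,*

$$\|\nabla F(\theta_k)\|\le\mathrm{opt}_k+C\frac{d^{1/4}}{\sqrt n}\,\frac M\beta\log\frac{eM}\beta.$$

For every other index, the logarithms of $\tau$ become a power.

**Theorem 6.** *Let $\alpha\in(0,2]\setminus\{1\}$ and $\varepsilon\in(0,1/4]$.*

*(i) Under Assumption A, there is a $\sigma$ with $\varepsilon_{\rm stab}\le\varepsilon$ such that, with probability at least $9/10$,*

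$$\|\nabla\hat F(\theta_k)\|\le\mathrm{opt}_k+C_\alpha\,\tau^{|1-1/\alpha|}\frac{\sqrt d\,\Delta}{\varepsilon}.$$

*(ii) For every even $d$ and every integer $\kappa\ge1$, there is a least-squares design with $L/\mu=\kappa$ and the following property. For all $\eta\le1/L$, all $k\ge1/(\eta\mu)$ and all $\sigma$ with $\varepsilon_{\rm lab}\le\varepsilon$, with probability at least $9/10$,*

$$\|\nabla\hat F(\theta_k)\|\ge c_\alpha\,\kappa^{|1-1/\alpha|}\frac{\sqrt d\,\Delta}{\varepsilon}.$$

For $\eta=1/L$, we have $\tau=\kappa$ in (ii), so the two bounds match. Taking $\kappa=k$ shows that (i) is also sharp over the class $\mu=0$. The exponent is V-shaped in $1/\alpha$ with its vertex at the Cauchy law, and Gaussian noise loses a factor $\sqrt\tau$.

### 3.4 General noise distributions

Replace $\sigma\xi_j$ in (1) by i.i.d. vectors $\zeta_j$ with an arbitrary law, and let $\theta_0=0$. Fix a unit vector $u$, and consider the quadratics

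$$\hat F_{N,b}(\theta):=\frac{\|\theta\|^2}{2\eta N}-b\,u^\top\theta,\qquad N\ge2.$$

**Theorem 7.** *Suppose that there is a sequence $K_N=N^{o(1)}$ such that, for all large $N$:*

*(a) the laws of $\theta_N$ under $\hat F_{N,0}$ and $\hat F_{N,1/K_N}$ are within total variation distance $1/2$;*

*(b) under $\hat F_{N,0}$, we have $\|\nabla\hat F_{N,0}(\theta_N)\|\le K_N$ with probability at least $3/4$.*

*Then $\mathbb P(|u^\top\zeta_1|>r)=r^{-1+o(1)}$ as $r\to\infty$.*

Cauchy noise satisfies (a) and (b) by Theorem 4. No i.i.d. noise with a finite moment of order above one does, even if it is anisotropic.

Nor can a fixed Gaussian schedule $\zeta_j\sim\mathcal N(0,s_j^2I)$ work at all horizons. Condition (a) forces $\sum_{j\le N}s_j^2\ge N^{2-o(1)}$, so $s_j\ge N^{1/2-o(1)}$ for some $j\le N$. On the loss $\|\theta\|^2/(2\eta)$, the gradient at that step equals $\zeta_j$. If $k$ is known in advance, our proofs do apply to Gaussian noise with the decreasing variances $v_j=k-j+1$. Cauchy noise imitates this schedule for all $k$ at once, because its conditional variance over any $N$ consecutive steps typically has order $N^2$.

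**Extensions.** The next result covers mini-batches, the replacement of a whole example in least squares, and stability that is exactly uniform in time.

**Proposition 8.** *Let $\alpha=1$, and define $M$ and $\mathrm{opt}_k$ with $\mu=0$.*

*(i) In addition to Assumption A, suppose that each $f(\cdot,z)$ is convex with an $L$-Lipschitz gradient, and that $\|\nabla f(\theta,z)-\nabla f(\theta,z')\|\le n\Delta$. Run (1) with mini-batches of size $b$, sampled with replacement. Then $\varepsilon_{\rm stab}\le2M\Delta/\sigma$, and Theorem 4(iii) holds with the additional term $Cn\Delta\sqrt{\eta L/b}/\beta$.*

*(ii) Let $S\cong S'$ be least-squares datasets with rows of norm at most $R$, and let $\eta\le1/\lambda_{\max}$ for both. Suppose that both exchanged examples have absolute residual at most $B$ along noiseless gradient descent on $S$. Then, with $\lambda_{\min}$ computed on $S$,*

$$d_{\rm TV}(\theta_k,\theta_k')\le\frac{4MRB}{n\sigma}+\frac{8MR^2\log(e+kn)}{n\lambda_{\min}}.$$

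*(iii) Under Assumption A, replace each $v_j$ by $v_j\log^2(e+v_j)$. Then $\varepsilon_{\rm stab}\le C\Delta/\sigma$ for all $k$, and Theorem 4(iii) holds with its last term multiplied by $\log(ek/\beta)$.*

## 4 Conclusion

At equal stability, the accuracy of heavy-tailed SGD depends on the tail index through explicit powers of the curvature. On least squares, the best index depends on the design and can take any value in $[1,2]$. Over smooth convex losses it is $\alpha=1$, and no i.i.d. noise with another tail index can replace it. These results concern the additive-noise model (1), not the multiplicative noise that SGD generates by itself. We have not determined the sharp logarithmic factors at $\alpha=1$, and the corresponding trade-off for non-convex losses is not addressed.

# Appendix

- Section A proves the results for least squares.
- Section B gives the stability and accuracy lemmas for convex losses.
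- Section C proves Theorem 4, Corollary 5 and Theorem 6.
- Section D proves Theorem 7.
- Section E proves Proposition 8.

## A Proofs for Least Squares

**Proof of Theorem 2.** Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$, and put $A:=I-\eta H$. Then

$$\theta_k=\bar\theta_k+Y,\qquad Y:=\eta\sigma\sum_{l=0}^{k-1}A^l\xi_{k-l},$$

where $\bar\theta_k$ is the noiseless iterate and $Y$ does not depend on the labels. Define

$$N(\lambda):=\sum_{l=0}^{k-1}(1-\eta\lambda)^{\alpha l},\qquad \varphi(\lambda):=\sum_{l=0}^{k-1}(1-\eta\lambda)^{2l}v_{k-l}\overset d=N(\lambda)^{2/\alpha}v.$$

For $x\in[0,1]$ we have

$$\min(\alpha,1)\,x\le1-(1-x)^\alpha\le2x.\tag{3}$$

Since $k\eta\lambda_j\ge1$, it follows that $N(\lambda_j)\asymp1/(\eta\lambda_j)$. Thus $Y_j$ is symmetric $\alpha$-stable with scale $\asymp\tilde\sigma\lambda_j^{-1/\alpha}$. Given $\mathbf v:=(v_1,\dots,v_k)$, the vector $Y$ is Gaussian with covariance $\eta^2\sigma^2\varphi(H)$.

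Changing $y_i$ by $t\in[-1,1]$ translates $\theta_k$ by $tw$, where $w:=H^{-1}(I-A^k)x_i/n$. The eigenvalues of $I-A^k$ lie in $[1-1/e,1]$. Write $R_\alpha:=\max_i\|H^{1/\alpha-1}x_i\|$. A *band* $B$ is the set of indices whose eigenvalues lie in one of the $J$ dyadic intervals, and $\lambda_B$ is its smallest eigenvalue.

*Upper bound on stability.* The conditional KL divergence is at most $\sum_jw_j^2/(2\eta^2\sigma^2\varphi(\lambda_j))$. By (2), its mean is at most $C_\alpha\|H^{1/\alpha}w\|^2/\tilde\sigma^2$. Pinsker's inequality gives

$$\varepsilon_{\rm lab}\le C_\alpha R_\alpha/(n\tilde\sigma).\tag{4}$$

*Lower bound on stability.* Take $i$ attaining $R_\alpha$, and $t=1$. For some band $B$, the restriction $w_B$ satisfies $\|H^{1/\alpha}w_B\|\ge\|H^{1/\alpha}w\|/\sqrt J$. Hence

$$\|w_B\|\ge c_\alpha\lambda_B^{-1/\alpha}R_\alpha/(n\sqrt J).$$

Let $u:=w_B/\|w_B\|$. The variable $u^\top Y$ is symmetric $\alpha$-stable with scale

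$$\varsigma=\eta\sigma\Big(\sum_{l<k}\|A^lu\|^\alpha\Big)^{1/\alpha}\le C_\alpha\tilde\sigma\lambda_B^{-1/\alpha}.$$

Testing with the half-space that bisects the translation gives $\varepsilon_{\rm lab}\ge\mathbb P(|u^\top Y|<\|w_B\|/2)$. The stable density is continuous and positive, so $\varepsilon_{\rm lab}\le\varepsilon\le1/4$ forces $\|w_B\|\le C_\alpha\varepsilon\varsigma$. Therefore

$$\varepsilon_{\rm lab}\le\varepsilon\quad\Longrightarrow\quad\tilde\sigma\ge c_\alpha R_\alpha/(n\varepsilon\sqrt J).\tag{5}$$

*Part (i).* We have

$$\hat F(\theta_k)-\hat F_\star\le\|H^{1/2}(\bar\theta_k-\theta_\star)\|^2+\|H^{1/2}Y\|^2.$$

The first summand is bounded by the first term in the theorem. Since $\varphi$ is nonincreasing,

$$\mathbb E\big[\|H^{1/2}Y\|^2\mid\mathbf v\big]\le\eta^2\sigma^2\sum_B\varphi(\lambda_B)\sum_{j\in B}\lambda_j.$$

By (2) and a union bound, $\varphi(\lambda_B)\le C_\alpha(J/(\eta\lambda_B))^{2/\alpha}$ for all bands with probability at least $19/20$. Conditional Markov's inequality then gives

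$$\|H^{1/2}Y\|^2\le C_\alpha J^{2/\alpha}\tilde\sigma^2\operatorname{tr}(H^{1-2/\alpha})$$

with probability at least $9/10$. Choose $\tilde\sigma$ so that the right side of (4) equals $\varepsilon$.

*Part (ii).* The stable density is bounded. So, for small $c_\alpha$, each event $|(\theta_k-\theta_\star)_j|\le c_\alpha\tilde\sigma\lambda_j^{-1/\alpha}$ has probability at most $1/20$. Fix $r\in\{1,2\}$ and give index $j$ the weight $\lambda_j^{r-2/\alpha}$. By Markov's inequality, the indices whose events occur carry more than half of the total weight with probability at most $1/10$. Hence, with probability at least $9/10$,

$$\|H^{r/2}(\theta_k-\theta_\star)\|^2\ge c_\alpha\tilde\sigma^2\operatorname{tr}(H^{r-2/\alpha}).\tag{6}$$

Take $r=1$ and apply (5).

*Part (iii).* Multiplying the rows by $t$ multiplies the two factors of $\Psi$ by $|t|^{4/\alpha-2}$ and $|t|^{2-4/\alpha}$. Sums, maxima and products of log-convex functions are log-convex, which gives the second claim. ∎

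**Proof of Theorem 3.** Put $p_j:=n_j/n$. The matrix $H$ is diagonal with $\lambda_j=p_j^{1/(1-2s)}$, and the rows of group $j$ equal $\lambda_j^se_j$. With $\gamma:=1/\alpha-1/\alpha_\star$,

$$\Psi(\alpha)=\max_j\lambda_j^{2\gamma}\cdot\sum_j\frac{\lambda_j^{-2\gamma}}{p_j}.$$

In (ii), the first group contributes $n/n_1$ to $\sum_j1/p_j$, and so do the other groups together. The ratio of the two eigenvalues is $(d-1)^{1/(1-2s)}$. This proves (ii).

For (i) we use Assouad's method. Let $n_0:=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$, and let $\omega$ be uniform on $\{0,1\}^d$. In group $j$, set $n_0$ labels to $\omega_j$ and the others to zero. Then $\theta_{\star,j}=\omega_jh_j$, where $h_j:=n_0/(n_j\lambda_j^s)$.

Flipping $\omega_j$ changes the law of the output by at most $n_0\varepsilon\le1/4$ in total variation. Therefore the $j$-th coordinate of the output misses $\theta_{\star,j}$ by at least $h_j/2$ with probability at least $3/8$. For any fixed positive weights, the weighted fraction of missed coordinates lies in $[0,1]$ and has mean at least $3/8$. It is thus at least $1/8$ with probability at least $1/4$, and the same holds conditionally on some value of $\omega$.

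For the training loss, use the weights $\lambda_jh_j^2=n_0^2/(n^2p_j)$, which sum to $n_0^2\Psi(\alpha_\star)/n^2$. For the gradient when $s=0$, use the weights $\lambda_j^2h_j^2=n_0^2/n^2$. ∎

## B Stability and Accuracy on Dyadic Blocks

Under Assumption A, the map $T(\theta):=\theta-\eta\nabla\hat F(\theta)$ is $a$-Lipschitz with $a:=1-\eta\mu$. We divide time into blocks that halve in length toward step $k$. For $0\le m\le M$, put $t_m:=k+1-2^m\ge0$, and let

$$I_m:=\{t_{m+1}+1,\dots,t_m\}\quad(m<M),\qquad I_M:=\{1,\dots,t_M\},\qquad V_m:=\sum_{j\in I_m}v_j.$$

For $m<M$ we have $|I_m|=2^m$, and the $V_m$ are independent with $V_m\overset d=4^{m/\alpha}v$. Since $\tau<2^{M+1}-1$,

$$\sum_{j\in I_m}a^{t_m-j}\le2^{m+1}-1\qquad(0\le m\le M).\tag{7}$$

The first lemma hides the discrepancy created in each block in the noise of the following block.

**Lemma 9.** *Fix $v_1,\dots,v_k>0$ and continuous maps $T_j,T_j'$, where each $T'_j$ is $a$-Lipschitz. Let $\theta_j=T_j(\theta_{j-1})+\eta\sigma\sqrt{v_j}Z_j$, and define $\theta_j'$ in the same way from $T_j'$, with $\theta_0'=\theta_0$. Put*

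$$\Delta_j:=\frac{\|T_j(\theta_{j-1})-T_j'(\theta_{j-1})\|}{\eta},\qquad Q_m:=\sum_{j\in I_m}a^{t_m-j}\Delta_j,\qquad P_m:=Q_{m+1}+\mathbf 1_{\{m=0\}}\Delta_k.$$

*Then*

$$\mathrm{KL}(\theta_k\|\theta_k')\le\sum_{m<M}\frac{\mathbb E[P_m^2]}{2\sigma^2V_m}.$$

*If $P_m\le\bar P_m$ for constants $\bar P_m$, then also $\mathrm R_q(\theta_k\|\theta_k')\le q\sum_{m<M}\bar P_m^2/(2\sigma^2V_m)$.*

*Proof.* Let $c_j:=0$ on $I_M$, and let $c_j:=P_mv_j/V_m$ on $I_m$ for $m<M$. Each $c_j$ is a function of $Z_1,\dots,Z_{j-1}$. Define $\omega_0:=\theta_0$ and

$$\omega_j:=T_j'(\omega_{j-1})+\eta\sigma\sqrt{v_j}Z_j+\eta h_j,$$

where $h_j$ is the projection of $(T_j(\theta_{j-1})-T_j'(\omega_{j-1}))/\eta$ onto the centered ball of radius $c_j$. The gaps $r_j:=\|\theta_j-\omega_j\|/\eta$ satisfy

$$r_j\le(ar_{j-1}+\Delta_j-c_j)_+.$$

In particular, $r_{t_M}\le Q_M$. Suppose that $r_{t_{m+1}}\le Q_{m+1}$, where $1\le m<M$. Induction on $j\in I_m$ gives

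$$r_j\le\Big(P_m-\sum_{i\in I_m,\,i\le j}c_i\Big)+\sum_{i\in I_m,\,i\le j}a^{j-i}\Delta_i,$$

because the bracket is nonnegative and $a\le1$. The bracket vanishes at $j=t_m$, so $r_{t_m}\le Q_m$. At the last step $c_k=Q_1+\Delta_k$, and hence $\omega_k=\theta_k$.

Put $\tilde Z_j:=Z_j+h_j/(\sigma\sqrt{v_j})$. Then $\omega_k$ is the same function of $\tilde Z$ as $\theta_k'$ is of $Z$. The map $Z\mapsto\tilde Z$ is triangular and invertible. So, given its past, $\tilde Z_j$ is Gaussian with identity covariance and with a mean of norm at most $c_j/(\sigma\sqrt{v_j})$. Moreover, $\sum_{j\in I_m}c_j^2/v_j=P_m^2/V_m$. Data processing and the chain rule give the KL bound. The Rényi bound follows by successive conditioning, since $\mathrm R_q(\mathcal N(x,I)\|\mathcal N(0,I))=q\|x\|^2/2$. ∎

The second lemma shows that a displacement contributes to the gradient in inverse proportion to its age.

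**Lemma 10.** *Under Assumption A, for all $x,y\in\mathbb R^d$ and $N\ge2$,*

$$\|\nabla\hat F(T^Nx)\|\le\Big(1-\frac1N\Big)^{-1/2}\Big(\|\nabla\hat F(y)\|+\frac{\|x-y\|}{\eta N}\Big).$$

*Also, $\|\nabla\hat F(T^Nx)\|\le\|\nabla\hat F(y)\|+L\|x-y\|$ for all $N\ge0$.*

*Proof.* Let $x_i:=T^ix$ and $g_i:=\nabla\hat F(x_i)$. Since $T$ is nonexpansive, $\|g_i\|=\|x_i-x_{i+1}\|/\eta$ is nonincreasing. This gives the second claim.

Because $\hat F$ is convex with a $(1/\eta)$-Lipschitz gradient,

$$\hat F(x_i)-\hat F(x_{i+1})\ge\eta\langle g_{i+1},g_i\rangle+\frac\eta2\|g_i-g_{i+1}\|^2=\frac\eta2\big(\|g_i\|^2+\|g_{i+1}\|^2\big).$$

Hence $\hat F(x_i)\ge\hat F(x_N)+(N-i)\eta\|g_N\|^2$ for $i\le N$. The same display and convexity give

$$\hat F(x_{i+1})-\hat F(y)\le\langle g_i,x_i-y\rangle-\frac\eta2\|g_i\|^2=\frac{\|x_i-y\|^2-\|x_{i+1}-y\|^2}{2\eta}.$$

Put $p:=\|\nabla\hat F(y)\|$ and $r:=\|x_N-y\|$, so that $\hat F(x_N)-\hat F(y)\ge-pr$. Summing over $0\le i<N$ yields

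$$\eta^2N(N-1)\|g_N\|^2\le\|x-y\|^2-r^2+2\eta Npr\le\|x-y\|^2+\eta^2N^2p^2.$$

Taking square roots completes the proof. ∎

**Lemma 11.** *Under Assumption A, $\|\nabla\hat F(\theta_k)\|\le\mathrm{opt}_k+U$, where*

$$U:=2\sum_{m=0}^M\min\Big\{L,\frac{2^{1-m}}\eta\Big\}\rho_m$$

*and the random variables $\rho_m\ge0$ satisfy*

$$\mathbb E[\rho_m^2\mid\mathbf v]\le\eta^2\sigma^2d\,W_m,\qquad W_m:=\sum_{j\in I_m}a^{2(t_m-j)}v_j.$$

*Proof.* Put $y_M:=\theta_\star$, and $y_m:=T^{2^m}(\theta_{t_{m+1}})$ for $m<M$. Lemma 10 gives

$$\|\nabla\hat F(y_m)\|\le\gamma_m\Big(\|\nabla\hat F(y_{m+1})\|+\min\Big\{L,\frac{2^{-m}}\eta\Big\}\|\theta_{t_{m+1}}-y_{m+1}\|\Big),$$

where $\gamma_0:=1$ and $\gamma_m:=(1-2^{-m})^{-1/2}$ for $m\ge1$. We have $\prod_m\gamma_m\le2$, because $\prod_{m\ge1}(1-2^{-m})\ge1/4$. Also, $\|\nabla\hat F(\theta_k)\|\le\|\nabla\hat F(y_0)\|+L\|\theta_k-y_0\|$. Therefore

$$\|\nabla\hat F(\theta_k)\|\le2\sum_{m=0}^M\min\Big\{L,\frac{2^{1-m}}\eta\Big\}\|\theta_{t_m}-y_m\|.$$

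Let $\rho_m:=\|\theta_{t_m}-y_m\|$ for $m<M$, and let $\rho_M:=\|\theta_{t_M}-T^{t_M}\theta_0\|$. Then

$$\|\theta_{t_M}-y_M\|\le\rho_M+a^{t_M}\|\theta_0-\theta_\star\|.$$

We have $2^M>\tau/2$, and $t_M\ge k-\tau$ gives $a^{t_M}\le e^{1-\eta\mu k}$. Since $8e<22$, the last summand contributes at most $\mathrm{opt}_k$.

Each $\rho_m$ compares a noisy and a noiseless trajectory started from the same point at the beginning of $I_m$. Given $\mathbf v$, the noise is centered and independent of the past. So their difference $D_j$ satisfies

$$\mathbb E[\|D_j\|^2\mid\mathbf v]\le a^2\,\mathbb E[\|D_{j-1}\|^2\mid\mathbf v]+\eta^2\sigma^2d\,v_j.$$

Iterating over $I_m$ gives the claim. ∎

For Cauchy noise we also use the increasing concave function $\Lambda(x):=\mathbb E\min\{1,x/|G|\}$. The density of $|G|$ is at most one, so $\Lambda(x)\le x(2+\log(1/x))$ for $x\le1$. Consequently,

$$\Lambda(x)\le2x\log(e+1/x)\qquad(x>0).\tag{8}$$

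## C Proofs for Convex Losses

Apply Lemma 9 conditionally on $\mathbf v$. We have $\Delta_j\le\Delta$, so (7) gives $P_m\le2^{m+2}\Delta$. The conditional KL and Rényi divergences are therefore at most $K$ and $qK$, where

$$K:=\frac{8\Delta^2}{\sigma^2}\sum_{m<M}\frac{4^m}{V_m}.\tag{9}$$

**Proof of Theorem 4.** For $\alpha=1$, the variables $4^m/V_m$ are independent copies of $G^2$. Thus $\mathbb EK=8M\Delta^2/\sigma^2$, and Pinsker's inequality gives (i).

For (ii), take $q:=1+2\ell/\varepsilon\le3\ell/\varepsilon$. The condition on $\sigma$ gives $x:=16q(q-1)\Delta^2/\sigma^2\le96/196<1/2$. Hence

$$e^{(q-1)\mathrm R_q(\theta_k\|\theta_k')}\le\mathbb Ee^{q(q-1)K}=(1-x)^{-M/2}\le e^{Mx}.$$

It follows that $\mathrm R_q\le16qM\Delta^2/\sigma^2\le\varepsilon/2$. A bound $\mathrm R_q\le r$ for all neighbors implies $(r+\ell/(q-1),\delta)$-differential privacy [15, Proposition 3]. This proves (ii).

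For (iii), (2) and (7) show that $\sqrt{W_m}$ is stochastically dominated by $2^{m+1}/|G|$. By Lemma 11, the conditional mean of each summand of $U$ is stochastically dominated by $8\sigma\sqrt d/|G|$. The function $\min\{1,\cdot\}$ is concave and subadditive, so

$$\mathbb P\big(U>8\sigma\sqrt d\,t\big)\le\mathbb E\min\Big\{1,\frac{\mathbb E[U\mid\mathbf v]}{8\sigma\sqrt d\,t}\Big\}\le(M+1)\Lambda(1/t)\le\frac{4M\log(e+t)}t.\tag{10}$$

Take $t=C(M/\beta)\log(eM/\beta)$. ∎

**Proof of Corollary 5.** We may take $\Delta=1/n$. Independence of the examples and convexity of KL bound the mutual information:

$$I(\theta_k;S)\le\sum_iI\big(\theta_k;z_i\mid(z_l)_{l\ne i}\big)\le n\,\mathbb EK=\frac{8M}{n\sigma^2}.$$

For fixed $\theta$, the variable $\|\nabla F(\theta)-\nabla\hat F(\theta)\|$ has mean at most $n^{-1/2}$ and bounded differences $1/n$. After centering, it is sub-Gaussian with variance proxy $1/(4n)$. The Donsker–Varadhan inequality, used as in [22], gives

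$$\mathbb E\|\nabla F(\theta_k)-\nabla\hat F(\theta_k)\|\le\frac1{\sqrt n}+\sqrt{\frac{I(\theta_k;S)}{2n}}\le\frac{1+2\sqrt M\,d^{1/4}}{\sqrt n}.$$

Combine Markov's inequality with Theorem 4(iii), each at level $\beta/2$. ∎

**Proof of Theorem 6.** (i) By (2) and (9),

$$\mathbb EK\le C_\alpha\frac{\Delta^2}{\sigma^2}\sum_{m<M}4^{m(1-1/\alpha)}\le C_\alpha\frac{\Delta^2}{\sigma^2}\tau^{2(1-1/\alpha)_+}.$$

So $\sigma:=C_\alpha\tau^{(1-1/\alpha)_+}\Delta/\varepsilon$ ensures $\varepsilon_{\rm stab}\le\varepsilon$.

By (3), $\sum_{j\in I_m}a^{\alpha(t_m-j)}\le2^{m+1}/\min(\alpha,1)$. Thus $W_m$ is stochastically dominated by $C_\alpha4^{m/\alpha}v$. Let $p:=\alpha/2\le1$, so that $\mathbb Ev^{p/2}<\infty$. Subadditivity of $x\mapsto x^p$ and Jensen's inequality give

$$\mathbb EU^p\le C_\alpha(\sigma\sqrt d)^p\sum_{m\le M}2^{mp(1/\alpha-1)}\le C_\alpha\big(\sigma\sqrt d\,\tau^{(1/\alpha-1)_+}\big)^p.$$

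Markov's inequality and Lemma 11 prove (i).

(ii) Take a grouped design with $\alpha_\star=1$ in which $d/2$ groups have a common size and the other $d/2$ are $\kappa$ times larger. Then $\Delta=1/n$, $J\le2$, and each of the eigenvalues $\mu$ and $L$ occurs at least $d/2$ times. By (5), $\tilde\sigma\ge c_\alpha(\Delta/\varepsilon)\max_j\lambda_j^{1/\alpha-1}$. By (6) with $r=2$, with probability at least $9/10$,

$$\|\nabla\hat F(\theta_k)\|\ge c_\alpha\tilde\sigma\sqrt d\,\max_j\lambda_j^{1-1/\alpha}.$$

The product of the two maxima is $\kappa^{|1-1/\alpha|}$. ∎

## D Proof for General Noise Distributions

**Proof of Theorem 7.** Write $X_i:=u^\top\zeta_{N-i}$ and $w_i:=(1-1/N)^i\in[1/e,1]$ for $0\le i<N$. Then

$$u^\top\theta_N/\eta=Y+b\sum_iw_i,\qquad Y:=\sum_iw_iX_i.$$

Let $\tilde X$ and $\tilde Y$ be the differences of two independent copies of $X_0$ and of $Y$, respectively. Define the nonincreasing function $h(r):=\mathbb E\min\{1,\tilde X^2/r^2\}$.

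*Stability bounds $h$ from below.* By (a), a translation by some $t\ge N/(eK_N)$ changes the law of $Y$ by at most $1/2$ in total variation. So no interval of length less than $t$ has probability above $3/4$. In particular, $\mathbb P(|\tilde Y|>N/(9K_N))\ge1/4$. Truncating the symmetric variables $\tilde X_i$ at level $r$ and applying Chebyshev's inequality gives $\mathbb P(|\tilde Y|>r)\le Nh(r)$. Hence

$$h\big(N/(9K_N)\big)\ge1/(4N).\tag{11}$$

*Accuracy bounds $h$ from above.* By (b), $\mathbb P(|\tilde Y|\le2NK_N)\ge9/16$. Let $R:=5NK_N$. For $0\le t\le1/R$,

$$\mathbb E\cos(t\tilde Y)\ge\tfrac9{16}\cos\tfrac25-\tfrac7{16}\ge\tfrac1{16}.$$

The characteristic function $\phi$ of $\tilde X$ takes values in $[0,1]$, and the left side equals $\prod_i\phi(w_it)$. Therefore $\sum_i(1-\phi(w_it))\le\log16$. Average over $t\in[0,1/R]$ and use $1-(\sin x)/x\ge c\min\{1,x^2\}$ to obtain

$$h(5NK_N)\le C/N.\tag{12}$$

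*Passing to the tail.* Fix $\gamma\in(0,1)$. Applying (11) with $N=\lceil r^{1+\gamma}\rceil$ and (12) with $N=\lfloor r^{1-\gamma}\rfloor$ gives $cr^{-1-\gamma}\le h(r)\le Cr^{-1+\gamma}$ for large $r$. Thus $h(r)=r^{-1+o(1)}$. Now

$$h(r)\ge\mathbb P(|\tilde X|>r)\ge h(r^{1+\gamma})-r^{-2\gamma}h(r)=r^{-1-\gamma+o(1)}.$$

Since $\gamma$ is arbitrary, $\mathbb P(|\tilde X|>r)=r^{-1+o(1)}$. The claim follows from the symmetrization inequalities

$$\tfrac12\mathbb P(|X_0-\operatorname{med}X_0|>r)\le\mathbb P(|\tilde X|>r)\le2\,\mathbb P(|X_0|>r/2).\qquad∎$$

## E Proofs of the Extensions

**Proof of Proposition 8.** We use the blocks with $a=1$ and $\tau=k$. Each $P_m$ is then a sum of at most $2^{m+2}$ of the $\Delta_j$. Put $G_m:=2^m/\sqrt{V_m}\overset d=|G|$ for $m<M$. By Lemma 9 and Pinsker's inequality, the conditional total variation distance is at most

$$\sum_{m<M}\frac{G_m\|P_m\|_2}{2^{m+1}\sigma},\tag{13}$$

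where $\|\cdot\|_2$ is the $L^2$ norm over $Z_1,\dots,Z_k$.

(i) Condition also on the batches. The update maps are nonexpansive. If the exchanged example occurs $N_j$ times in batch $j$, then $\Delta_j\le n\Delta N_j/b$. This bound has mean $\Delta$ and is independent of $\mathbf v$. Since $\mathbb EG_m\le1$, averaging (13) gives $2M\Delta/\sigma$.

For accuracy, keep the full-gradient map $T$ in Lemma 11. The sampling error is conditionally centered with variance at most $(n\Delta)^2/b$. It adds at most $2^{m+1}(\eta n\Delta)^2/b$ to $\mathbb E[\rho_m^2\mid\mathbf v]$. So the bound on $\mathbb E[U\mid\mathbf v]$ increases by at most

$$\frac{2n\Delta}{\sqrt b}\sum_{m\ge0}\min\{\eta L,2^{1-m}\}\,2^{(m+1)/2}\le Cn\Delta\sqrt{\eta L/b}.$$

Conclude as in (10).

(ii) For a vector $x$ of norm at most $R$, the noise part of $x^\top\theta_{j-1}$ has conditional variance at most $R^2\eta^2\sigma^2\sum_{i<j}(1-\eta\lambda_{\min})^{2(j-1-i)}v_i$. Hence

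$$\|\Delta_j\|_2\le\frac{2R}n\Big(B+R\eta\sigma\sum_{i<j}(1-\eta\lambda_{\min})^{j-1-i}\sqrt{v_i}\Big).$$

Therefore (13) is at most

$$\sum_{m<M}G_m\Big(\frac{4RB}{n\sigma}+\sum_{i\le k}c_{m,i}\sqrt{v_i}\Big),$$

with deterministic $c_{m,i}\ge0$ satisfying $\sum_ic_{m,i}\le4R^2/(n\lambda_{\min})$. Only indices $i$ that precede $I_m$ have $c_{m,i}\ne0$, and those $v_i$ are independent of $G_m$.

Truncate the bound at one and take expectations. Subadditivity, Jensen's inequality in $G_m$ and concavity of $\Lambda$ give

$$d_{\rm TV}(\theta_k,\theta_k')\le\frac{4MRB}{n\sigma}+\sum_{m,i}\Lambda(c_{m,i})\le\frac{4MRB}{n\sigma}+Mk\,\Lambda\Big(\frac{4R^2}{kn\lambda_{\min}}\Big).$$

Apply (8) and $\lambda_{\min}\le R^2$.

(iii) The function $\psi(v):=v\log^2(e+v)$ is convex. So for $m<M$, the modified block variance $\tilde V_m$ is at least $2^m\psi(V_m/2^m)$. Splitting according to whether $G^2\le2^{m/2}$, we get

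$$\mathbb E\frac{4^m}{\tilde V_m}\le\mathbb E\frac{G^2}{\log^2(e+2^m/G^2)}\le\frac C{(m+1)^2}.$$

This is summable in $m$, so (9) gives $\varepsilon_{\rm stab}\le C\Delta/\sigma$ for all $k$.

Finally, $\sum_{j\le k}v_j\overset d=k^2/G^2$ is at most $(2k/\beta)^2$ with probability at least $1-\beta/2$. On this event, $\tilde V_m\le CV_m\log^2(ek/\beta)$ for all $m\le M$. Repeating (10) on this event proves the accuracy bound. ∎
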